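\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\exn}{{\bf E}}
\newcommand{\pr}{{\bf P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\al}{\alpha}
\newcommand{\la}{\lambda}
\newcommand{\de}{\delta}
\newcommand{\De}{\Delta}
\newcommand{\ep}{\varepsilon}
\newcommand{\deq}{\stackrel{d}{=}}
\newcommand{\Va}{\mbox{\rm Var}\,}
\newcommand{\ind}{{\bf 1}}
\newcommand{\todi}{\stackrel{d}{\longrightarrow}}

\newtheorem{rema}{Remark}
\newtheorem{theo}{Theorem}
\newtheorem{lemo}{Lemma}
\newtheorem{coro}{Corollary}

\title{A necessary and sufficient condition for asymptotic normality of record counts in independent sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $N_n$ be the number of records among the first $n$ terms of a sequence of independent random variables with arbitrary distributions. We prove that $N_n$ is asymptotically normal, for some centering and scaling, if and only if the partial maxima stay with high probability in non-random corridors whose width, measured in expected numbers of records, is negligible compared to the standard deviation of the correspondingly truncated count. No moment, regularity or negligibility assumption is needed, and asymptotic normality always entails an invariance principle. We also show that, among the laws unbounded from below, the possible limits of $N_n$ under scaling constants tending to infinity are exactly the self-decomposable ones. The same corridors give a Berry--Esseen bound and sufficient conditions for the strong law and the law of the iterated logarithm. As an application, for an increasing linear trend with i.i.d.\ noise whose positive part is integrable and unbounded, $N_n$ is asymptotically normal if and only if that positive part is attracted to the normal law.
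\end{abstract}

\section{Introduction and main results}

Let $\bX:=\{X_n\}_{n\ge1}$ be independent real-valued random variables (r.v.'s) with arbitrary distribution functions (d.f.'s) $F_n$. Put $M_0:=-\infty$, $N_0:=0$ and
\[
M_n:=\bigvee_{k\le n}X_k,\qquad I_n:=\ind(X_n>M_{n-1}),\qquad N_n:=\sum_{k\le n}I_k,\qquad n\ge1 .
\]
Thus $N_n$ counts the strict upper records. It is the number of updates made in a sequential search for the maximum, and it is also used to detect trends in climate and other data. For background, see \cite{Ne01, Kr07}.

The behavior of $N_n$ is well understood when the indicators $I_n$ are independent. This is so for independent identically distributed (i.i.d.) continuous observations and, more generally, in Nevzorov's $F^\al$-scheme, where $F_n=F^{\al_n}$ with a continuous d.f.\ $F$ and $\al_n>0$. There $\pr(I_n=1)=\al_n/s_n$ with $s_n:=\al_1+\cdots+\al_n$, and the classical limit theorems apply \cite{Ne01, DoKlPaSt13}. He and Borovkov \cite{HeBo19} used a coupling to carry such theorems over to sequences whose laws, above suitable thresholds, are at summable total variation distances from those of an $F^\al$-scheme.

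Outside this class the indicators can have correlations of either sign \cite{WeFrKr11}, and the available limit theorems concern particular models. For i.i.d.\ observations whose d.f.\ may have atoms, Gouet, L\'opez and Sanz \cite{GoLoSa11} found necessary and sufficient conditions for asymptotic normality. For i.i.d.\ noise added to an increasing linear trend, the central limit theorem is known under a second moment condition on the right tail, see \cite{BaRe85} and Theorem~5 in \cite{GoLaLoSa20}. Sequences with trends are also studied in \cite{Bo99}. The lack of a limit theory for general independent observations was pointed out in \cite{HeBo19}.

In this paper we treat the general case. Two elementary facts take the place of independence of the indicators. First, raising the current maximum can only remove future records, so the influence of the past on the future can be measured by a first moment. Secondly, lowering an observation destroys at most one record. This makes the past and future counts positively dependent on large scales.

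Our main result, Theorem~\ref{th1}, characterizes the independent sequences for which $N_n$ is asymptotically normal. It rests on the two inequalities of Theorem~\ref{th2}. Theorem~\ref{th3} identifies all limit laws that are unbounded from below when the scaling constants tend to infinity, and Theorem~\ref{th4} gives sufficient conditions for the almost sure laws. The use of non-random thresholds for the maxima comes from \cite{HeBo19}, but here they are two-sided and no reference scheme is involved.

A {\em corridor\/} on $[1,n]$ is a pair of non-decreasing sequences $\{\ell_k\}_{k\le n}$, $\{u_k\}_{k\le n}$ with $u_k\in\R$ and $-\infty\le\ell_k\le u_k$. Its {\em exit probability\/} and {\em width\/} are
\begin{align}
q&:=1-\pr(\ell_k<M_k\le u_k\ \mbox{for all}\ 1\le k\le n),\label{q}\\
B&:=1+\max_{1\le k\le n}\ \sum_{j=k+1}^n\int_{(\ell_j,u_k]}\ \prod_{k<i<j}F_i(y-)\,dF_j(y),\label{B}
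\end{align}
where $(\ell_j,u_k]$ is empty if $\ell_j\ge u_k$. The sum in \eqref{B} is the expected number of records of $X_{k+1},\ldots,X_n$ that lie above the lower boundary and would be suppressed by a maximum equal to~$u_k$. The {\em truncated count\/} $N^*_k:=\sum_{j\le k}I^*_j$ is defined by
\[
X^*_k:=(X_k\wedge u_k)\vee\ell_k,\qquad M^*_k:=\bigvee_{j\le k}X^*_j,\qquad I^*_k:=\ind(X^*_k>M^*_{k-1}\vee\ell_k),
\]
and we set $E_k:=\exn N^*_k$, $V_k:=\Va N^*_k$. On the event appearing in \eqref{q}, one has $M^*_k=M_k$ and $N^*_k=N_k$ for all $k\le n$.

\begin{theo}\label{th1}
For any sequence $\bX$ of independent r.v.'s and any $b_n>0$, the following assertions are equivalent, all limits being taken as $n\to\infty$.
\begin{enumerate}
\item[\rm(i)] $(N_n-a_n)/b_n\todi N(0,1)$ for some real $a_n$.
\item[\rm(ii)] One can choose, for each $n$, a corridor on $[1,n]$ so that
\[
q\to0,\qquad B=o(b_n),\qquad V_n\sim b_n^2 .
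\]
\item[\rm(iii)] For some $0=t_{n,0}<\cdots<t_{n,n}=1$ and real $a_{n,k}$, the polygonal lines with vertices $\bigl(t_{n,k},(N_k-a_{n,k})/b_n\bigr)$, $0\le k\le n$, converge in distribution in $C[0,1]$ to the standard Brownian motion.
\end{enumerate}
In that case one can take $a_n=E_n$ and $a_{n,k}=E_k$, computed for the $n$th corridor.
\end{theo}

In other words, $N_n$ is asymptotically normal iff the infimum of $q+B/\sqrt{V_n}$ over all corridors on $[1,n]$ tends to zero. This resembles the Bernstein--Feller criterion for sums of independent r.v.'s \cite{GnKo54}. However, that criterion is necessary only when the summands are assumed to be negligible, whereas Theorem~\ref{th1} has no side condition.

\begin{theo}\label{th2}
Let $X_1,\ldots,X_n$ be independent.
\begin{enumerate}
\item[\rm(i)] There is an absolute constant $C$ such that, for any corridor on $[1,n]$,
\[
\sup_{x\in\R}\bigl|\pr\bigl(N_n\le E_n+x\sqrt{V_n}\,\bigr)-\Phi(x)\bigr|\le q+\frac{CB}{\sqrt{V_n}},
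\]
where $\Phi$ is the standard normal d.f.
\item[\rm(ii)] Let $\nu_k$ be the smallest median of $N_k$. If $\de>0$ and an integer $\la\ge1$ satisfy $\pr(|N_k-\nu_k|>\la)\le\de$ for all $k\le n$, then there is a corridor on $[1,n]$ with $q\le64\de$ and $B\le41\la$.
\end{enumerate}
\end{theo}

\begin{coro}\label{co1}
Let $a_n\to\infty$. Then $N_n/a_n\to1$ in probability iff there are corridors on $[1,n]$ with $q\to0$, $B=o(a_n)$ and $E_n\sim a_n$.
\end{coro}

\begin{rema}\label{re1}
\rm Sums of independent bounded integer-valued r.v.'s are a special case of record counts. Let $\xi_i\in\{0,\ldots,d_i\}$ be independent, $c_1:=0$, $c_{i+1}:=c_i+d_i+1$, and compose $\bX$ of the consecutive groups
\[
c_i+d_i-\xi_i,\quad c_i+1,\quad c_i+2,\quad\ldots,\quad c_i+d_i,\qquad i\ge1.
\]
If $X_n$ belongs to the $m$th group and is followed by $r$ more of its terms, then
\begin{equation}\label{embed}
N_n=m+\xi_1+\cdots+\xi_{m-1}+(\xi_m-r)^+ .
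\end{equation}
Taking $\xi_i$ uniform on $\{0,d\}$ shows that the order $B/\sqrt{V_n}$ in Theorem~\ref{th2}(i) cannot be improved in general. Taking binomial $\xi_i$ with rapidly growing variances shows that, in Theorem~\ref{th1}(i), it matters that $n$ runs through all the integers.
\end{rema}

Recall that a r.v.\ $\zeta$ is self-decomposable if, for each $c\in(0,1)$, one has $\zeta\deq c\zeta+W_c$ with $W_c$ independent of $\zeta$. The next result is a counterpart of L\'evy's description of the limits of normed sums \cite{GnKo54}, again without a negligibility assumption.

\begin{theo}\label{th3}
Let $\zeta$ be a r.v.\ that is unbounded from below. There exist a sequence $\bX$ of independent r.v.'s and constants $a_n$ and $b_n\to\infty$ such that $(N_n-a_n)/b_n\todi\zeta$ iff $\zeta$ is self-decomposable.
\end{theo}

\begin{rema}
\rm The restriction on $\zeta$ cannot be omitted. Let $X_k=2k$ with probability $1/k$ and $X_k=k$ otherwise. Then $N_n/n$ converges in distribution to the measure of the part of $[0,1]$ not covered by the intervals $[t,2t]$, where $t$ runs through a Poisson process of intensity $dt/t$. This limit is bounded and non-degenerate, so it is not infinitely divisible. We do not classify the limits that are bounded from below.
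\end{rema}

For almost sure results we use a single infinite corridor and write $B_n$ for the width of its restriction to $[1,n]$. As in \cite{HeBo19}, ``ev.'' means ``for all sufficiently large $n$''.

\begin{theo}\label{th4}
Suppose that, with probability one, $N_n\to\infty$ and $\ell_n<M_n\le u_n$ ev.
\begin{enumerate}
\item[\rm(i)] If $B_n=o(E_n/\ln\ln E_n)$ then $N_n/E_n\to1$ a.s.
\item[\rm(ii)] If $B_n^2=o(V_n)$ then $(N_n-E_n)/\sqrt{V_n}\todi N(0,1)$.
\item[\rm(iii)] If $V_n\to\infty$ and $B_n^2=o(V_n/\ln\ln V_n)$ then, for either sign,
\[
\limsup_{n\to\infty}\frac{\pm(N_n-E_n)}{\sqrt{2V_n\ln\ln V_n}}=1\quad\mbox{a.s.}
\]
\end{enumerate}
\end{theo}

The conditions in (i) and (iii) have the same form as those of Prokhorov and Kolmogorov for bounded independent summands.

\begin{rema}
\rm The truncated count and the width are determined by the r.v.'s $X_k\vee\ell_k$. Hence Theorems~\ref{th2}(i) and~\ref{th4} only require these r.v.'s to be independent, which allows the dependence below the thresholds considered in~\cite{HeBo19}.
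\end{rema}

We give two applications. In the first, closeness to an $F^\al$-scheme is replaced by comparability up to a constant in the exponent. The $F_n$ may have atoms.

\begin{coro}\label{co2}
Let $F$ be a continuous d.f., $s_n\to\infty$ and $\sup_{n\ge2}\al_n/s_n<1$. Suppose that, for some $A\ge1$,
\[
F^{A\al_n}(x)\le F_n(x)\le F^{\al_n/A}(x),\qquad x\in\R,\ n\ge1 .
\]
Then there is an infinite corridor with $B_n=O(\ln\ln s_n)$ and $\liminf V_n/\ln s_n>0$ for which all three conclusions of Theorem~\ref{th4} hold.
\end{coro}

The second one uses both directions of Theorem~\ref{th1} to replace the second moment condition in the linear trend model by an exact criterion.

\begin{coro}\label{co3}
Let $X_n=Y_n+cn$, where $c>0$ and the $Y_n$ are i.i.d., unbounded from above and such that $\exn Y_1^+<\infty$. Then $N_n$ is asymptotically normal, for some centering and scaling, iff $Y_1^+$ belongs to the domain of attraction of the normal law.
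\end{coro}

\section{Proofs}

Let $\Fc_k:=\sigma(X_1,\ldots,X_k)$, $M_{k,l}:=\bigvee_{k<j\le l}X_j$ (with $M_{k,k}:=-\infty$) and
\[
R_{k,l}(x):=\sum_{j=k+1}^l\ind(X_j>x\vee M_{k,j-1}).
\]
Then $N_l-N_k=R_{k,l}(M_k)$, and the function $R_{k,l}$ is non-increasing and independent of $\Fc_k$. For $x\le y$, the difference $R_{k,l}(x)-R_{k,l}(y)$ counts the records of $X_{k+1},\ldots,X_l$ with values in $(x,y]$, so it is non-decreasing in $l$. Since at most one record can equal $x$,
\begin{equation}\label{lower}
\pr\bigl(R_{k,l}(x')\le R_{k,l}(x)+1\bigr)\to1\quad\mbox{as}\quad x'\uparrow x .
\end{equation}

For a corridor on $[1,n]$ we have $B=1+\max_k\exn K_k$, where
\[
K_k:=\sum_{j=k+1}^n\ind(\ell_j\vee M_{k,j-1}<X_j\le u_k).
\]
For $r\ge k$, the terms of $K_k$ with $j>r$ add up to at most $K_r$, which is independent of $\Fc_r$.

Suppose that constraints $x_k<M_k\le y_k$, $k\le n$, hold simultaneously with positive probability. As $M_k$ is non-decreasing, they are equivalent to the constraints given by the corridor $\ell_k:=\bigvee_{j\le k}x_j$, $u_k:=\bigwedge_{j\ge k}y_j$. We say that they {\em generate\/} that corridor. For it, $K_k\le R_{k,n}(x_k)-R_{k,n}(y_k)$.

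The following lemma is a version of the standard Khas'minskii argument.

\begin{lemo}\label{le1}
{\rm(i)} If $\xi_1,\ldots,\xi_n$ are adapted indicators with $\exn\bigl(\sum_{j>k}\xi_j\,|\,\Fc_k\bigr)\le A$ for all $k$, then $\exn\bigl(\sum_j\xi_j\bigr)^p\le p!(A+1)^p$ for $p=1,2,\ldots$

{\rm(ii)} If $m\ge1$ is an integer and $\pr(K_k\ge m)\le1/2$ for all $k$, then $B\le2m+1$.
\end{lemo}

\begin{proof}
(i) For $T_k:=\sum_{j\ge k}\xi_j$ one has $T_k^p\le p\sum_{j\ge k}\xi_jT_j^{p-1}$. Induction on $p$ gives $\exn(T_k^p\,|\,\Fc_k)\le p!(A+1)^p$.

(ii) Conditioning on the time at which the partial sums of $K_k$ reach $im$, we get $\pr(K_k\ge(i+1)m)\le\pr(K_k\ge im)/2$. Hence $\exn K_k\le2m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}(i)]
In this proof, $c$ and $C$ denote positive absolute constants whose values may change. Put $\ell_0=u_0:=-\infty$, $K_0:=0$, and call the points of $[\ell_k,u_k]$ the {\em states\/} at time $k$. Let $M^*_{k,l}:=\bigvee_{k<j\le l}X^*_j$ and
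\[
R^*_{k,l}(x):=\sum_{j=k+1}^l\ind(X^*_j>x\vee\ell_j\vee M^*_{k,j-1}),
\]
so that $N^*_l-N^*_k=R^*_{k,l}(M^*_k)$. For states $x\le y$ at time $k$,
\begin{equation}\label{RK}
0\le R^*_{k,l}(x)-R^*_{k,l}(y)\le K_k+1 .
\end{equation}
Indeed, at most one index $j$ contributing to the difference has $X^*_j=u_k$. For any other one, $\ell_j<X^*_j<u_k$. Then $X_j=X^*_j$ and $X_i\le X^*_i<X_j$ for $k<i<j$, so $j$ is counted in $K_k$. By the definition of $B$ and Lemma~\ref{le1}(i),
\begin{equation}\label{Kmom}
\exn(K_k+1)\le B,\qquad\exn K_k^p\le p!B^p,\qquad\|K_k+1\|_2\le3B .
\end{equation}

Set $S_k:=N^*_k-E_k$, $g_k(x):=\exn R^*_{k,n}(x)$, and consider the martingale
\begin{equation}\label{Z}
Z_k:=\exn(S_n\,|\,\Fc_k)=S_k+g_k(M^*_k)-\exn g_k(M^*_k).
\end{equation}
By \eqref{RK} and \eqref{Kmom},
\begin{equation}\label{ZS}
|Z_k-S_k|\le B,\qquad|Z_k-Z_{k-1}|\le3B .
\end{equation}
Thus $v_k:=\exn Z_k^2$ increases from $0$ to $V_n$ by steps not exceeding $9B^2$. If $V_n\ge(30B)^2$, we can therefore choose $0=k_0<\cdots<k_J=n$ with
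\begin{equation}\label{blocks}
(30B)^2\le v_{k_i}-v_{k_{i-1}}\le(43B)^2,\qquad i=1,\ldots,J .
\end{equation}
For $w\in[-1,1]^J$, put $S(w):=\sum_iw_i(S_{k_i}-S_{k_{i-1}})$.

\begin{lemo}\label{le2}
If $V_n\ge(30B)^2$ then, for complex $\theta$ with $|\theta|\le c/B$,
\begin{equation}\label{cgf}
\Bigl|\ln\exn e^{\theta S(w)}-\tfrac12\theta^2\,\Va S(w)\Bigr|\le C|\theta|^3BV_n .
\end{equation}
Whatever the value of $V_n$, one has $\exn e^{\theta S_n}\le2e^{C\theta^2V_n}$ for real $\theta$ with $|\theta|\le c/B$.
\end{lemo}

The proof is an elementary variant of Nagaev's spectral method, which was used for inhomogeneous Markov chains with arbitrary growth of the variance in \cite{DoHa23}. The uniform ellipticity assumed there fails for the maxima, and Step~2 below replaces it.

\begin{proof}
Fix a block $(s,t]=(k_{i-1},k_i]$. Put $T:=E_t-E_s$ and $\xi_i(x):=R^*_{s,t}(x)-T$.

{\em Step 1: exponential moments.} For $k\in[s,t]$ and any state $x$ at time $k$, relations \eqref{RK}--\eqref{blocks} give
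\[
\|R^*_{k,t}(x)-(E_t-E_k)\|_2\le\|S_t-S_k\|_2+3B\le48B .
\]
Hence $\exn\bigl((Z_t-Z_k)^2\,|\,\Fc_k\bigr)\le(50B)^2$. By Kolmogorov's inequality, after any stopping time in the block, $Z$ moves by more than $100B$ within the block with conditional probability at most $1/4$. Iterating, as in the John--Nirenberg inequality, we get $\pr(|Z_t-Z_s|>103mB)\le4^{-m}$ for $m\ge1$. Since $|\xi_i(x)|\le|Z_t-Z_s|+2B+K_s+1$, this and \eqref{Kmom} show that, for a small enough $c$ and all states $x$ at time $s$,
\begin{equation}\label{expm}
\exn e^{c|\xi_i(x)|/B}\le1+1/100 .
\end{equation}
Only the upper bound in \eqref{blocks} was used here. So if $V_n<(30B)^2$, the same argument gives $\exn e^{c|S_n|/B}\le2$, and it remains to prove \eqref{cgf}.

{\em Step 2: loss of memory.} For $k\in[s,t]$ and any state $x$ at time $k$, one has $\exn R^*_{k,t}(x)\le T+B$. By Lemma~\ref{le1}(i),
\[
28B\le\|S_t-S_s\|_2\le\|N^*_t-N^*_s\|_2\le\sqrt2\,(T+2B),
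\]
whence $T\ge17B$. Conditioning on the first non-zero term of $R^*_{s,t}(u_s)$ yields
\[
T-B\le\exn R^*_{s,t}(u_s)\le\pr\bigl(R^*_{s,t}(u_s)>0\bigr)(1+T+B).
\]
Therefore
\begin{equation}\label{coal}
\pr(M^*_{s,t}>u_s)\ge16/19>3/4 .
\end{equation}

{\em Step 3: contraction.} For $|\theta|\le c/B$, define functions $h_i$ on the states at time $k_i$ by $h_J\equiv1$ and
\[
h_{i-1}(x):=\exn\bigl[e^{\theta w_i\xi_i(x)}h_i(x\vee M^*_{k_{i-1},k_i})\bigr].
\]
The numbers $\mu_i:=h_i(u_{k_i})$ are analytic in $\theta$, and $\mu_0=\exn e^{\theta S(w)}$. We show by backward induction that $\mu_i\ne0$ and $|h_i/\mu_i-1|\le1/4$. Assume this for some $i\ge1$ and put $f:=h_i/\mu_i$. By \eqref{expm},
\[
\bigl|h_{i-1}(x)/\mu_i-\exn f(x\vee M^*_{k_{i-1},k_i})\bigr|\le1/80 .
\]
By \eqref{coal}, the values of the last expectation at any two states differ by at most $\frac14\cdot\frac12$. Consequently,
\[
|\mu_{i-1}/\mu_i-1|\le21/80,\qquad|h_{i-1}(x)-\mu_{i-1}|\le(12/80)|\mu_i| .
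\]
So $\mu_{i-1}\ne0$ and $|h_{i-1}/\mu_{i-1}-1|\le12/59<1/4$, which completes the induction.

It follows that $\ln\exn e^{\theta S(w)}=\sum_i\ln(\mu_{i-1}/\mu_i)$ is analytic in the disc $|\theta|\le c/B$ and bounded there by $J\le V_n/B^2$. Cauchy's inequalities for its Taylor coefficients give \eqref{cgf} in the disc of half the radius. Lemma~\ref{le2} is proved.
\end{proof}

Put $\beta:=B/\sqrt{V_n}$. We can assume that $\beta\le1/30$, the assertion being trivial otherwise. By \eqref{cgf} with $w_i\equiv1$,
\[
\bigl|\exn e^{i\theta S_n/\sqrt{V_n}}-e^{-\theta^2/2}\bigr|\le C\beta|\theta|^3e^{-\theta^2/4}\quad\mbox{for real}\quad|\theta|\le c/\beta .
\]
Esseen's smoothing inequality (Section~XVI.3 in \cite{Fe71}) now shows that the d.f.\ of $S_n/\sqrt{V_n}$ is uniformly within $C\beta$ of $\Phi$. It remains to recall that $\pr(N_n\ne N^*_n)\le q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}(ii)]
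If $\de\ge1/64$, take $\ell_k=u_k=0$. Let $\de<1/64$. Note that $\nu_0=0$ and $\nu_k-\nu_{k-1}\in\{0,1\}$. The smallest median $m_k$ of $M_k$ is non-decreasing in $k$. For $1\le k\le l\le n$ we have $\pr(|R_{k,l}(M_k)-(\nu_l-\nu_k)|>2\la)\le2\de$. Since $R_{k,l}$ is monotone and independent of $M_k$, it follows that, for either sign,
\begin{equation}\label{med}
\pr\bigl(\pm[R_{k,l}(m_k)-(\nu_l-\nu_k)]>2\la\bigr)\le4\de<1/16 .
\end{equation}
Introduce the sets of levels that are too low and too high at time $k$:
\begin{align*}
L_k&:=\bigl\{x\in\R:\pr(R_{k,n}(x)>\nu_n-\nu_k+9\la)>1/8\bigr\},\\
U_k&:=\bigl\{x\in\R:\pr(R_{k,n}(x)<\nu_n-\nu_k-9\la)>1/8\bigr\}.
\end{align*}
These are possibly empty half-lines which, by \eqref{med}, lie below and above $m_k$, respectively. We will show that $M_k$ is unlikely ever to enter them.

{\em Step 1: high levels.} Let $\rho$ be the first $j$ with $X_j\in\widetilde U_j:=\bigcup_{k\ge j}U_k$. If $M_k\in U_k$ for some $k$, then $\rho\le n$. For $x\in U_k$ and $j\le k$ one has $R_{j,n}(x)\le R_{j,k}(m_j)+R_{k,n}(x)$. By \eqref{med}, this is less than $\nu_n-\nu_j-7\la$ with probability at least $1/16$. Also, $N_n\le N_{j-1}+1+R_{j,n}(X_j)$. So, given $\Fc_j$, on the event $\{\rho=j,\,N_{j-1}\le\nu_{j-1}+\la\}$ we have $N_n<\nu_n-\la$ with probability at least $1/16$. Thus
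\[
16\de\ge\sum_{j\le n}\pr(X_j\in\widetilde U_j)\,\pr(\rho\ge j,\,N_{j-1}\le\nu_{j-1}+\la).
\]
As long as $\pr(\rho\ge j)\ge1/2$, the last factor is at least $\pr(\rho\ge j)/2$, and the $j$th term is at least $\pr(\rho=j)/2$. Hence $32\de\ge\pr(\rho\le n)\wedge\frac12$, and so $\pr(\rho\le n)\le32\de$.

{\em Step 2: the count does not fall far behind.} Let $\tau$ be the first $k$ with $N_k\le\nu_k-4\la$ and $M_k\ge m_k$. On $\{\tau=k\}$ we have $N_n\le\nu_k-4\la+R_{k,n}(m_k)$, which is at most $\nu_n-2\la$ with conditional probability at least $1/2$. Therefore $\pr(\tau\le n)\le2\de$. Put
\[
\Sigma:=\sum_{r\le n}\ind(\tau\ge r,\,N_{r-1}<\nu_r-4\la)\,\pr(X_r\ge m_r).
\]
If the $r$th indicator equals one and $X_r\ge m_r$, then $\tau=r$. So $\exn\Sigma\le2\de$.

Now suppose that $\tau>n$ and $N_l\le\nu_l-8\la$ for some $l$. Choose $k<l$ with $\nu_k=\nu_l-3\la$. Then all the indicators in $\Sigma$ with $k<r\le l$ equal one. For any fixed pair $k,l$ with $\nu_k=\nu_l-3\la$,
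\[
\sum_{k<r\le l}\pr(X_r\ge m_r)\ge\pr(N_l>N_k,\,M_l\ge m_l)\ge\tfrac12-2\de\ge\tfrac14 ,
\]
because, on the event in the middle, $M_l$ is attained at some $r\in(k,l]$ and $m_l\ge m_r$. Thus $\Sigma\ge1/4$ under our supposition, and Markov's inequality gives
\[
\pr(N_l\le\nu_l-8\la\ \mbox{for some}\ l\le n)\le2\de+8\de=10\de .
\]

{\em Step 3: low levels.} Let $\tau'$ be the first $k$ with $M_k\in L_k$ and $N_k>\nu_k-8\la$. On $\{\tau'=k\}$ we have $N_n>\nu_n+\la$ with conditional probability at least $1/8$. Hence $\pr(\tau'\le n)\le8\de$.

Altogether, $\pr(M_k\in L_k\cup U_k\mbox{ for some }k)\le50\de$. We can therefore choose $x_k\le y_k$ outside $L_k\cup U_k$ so that $x_k\le M_k\le y_k$ for all $k$ with probability at least $1-64\de>0$. By the definition of $L_k$ and $U_k$, one has $R_{k,n}(x_k)-R_{k,n}(y_k)\le18\la$ with probability at least $3/4$. By \eqref{lower}, there are $x'_k<x_k$ with $R_{k,n}(x'_k)-R_{k,n}(y_k)<20\la$ with probability at least $1/2$. The corridor generated by the constraints $x'_k<M_k\le y_k$ has $q\le64\de$ and, by Lemma~\ref{le1}(ii), $B\le41\la$. Theorem~\ref{th2} is proved.
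\end{proof}

\begin{proof}[Proof of Corollary~\ref{co1}]
For any corridor, \eqref{ZS} gives
\begin{equation}\label{VE}
V_n=\sum_{k\le n}\Va I^*_k+2\sum_{k\le n}\exn\bigl[I^*_k(Z_k-S_k)\bigr]\le3BE_n .
\end{equation}
Sufficiency now follows from Chebyshev's inequality. Conversely, if $N_n/a_n\to1$ in probability, then $\nu_n\sim a_n$ and $\max_{k\le n}\pr(|N_k-\nu_k|>\ep\nu_n)\to0$ for each $\ep>0$. Theorem~\ref{th2}(ii) provides corridors with $q\to0$ and $B=o(a_n)$. By \eqref{VE}, $N_n-E_n=o_P(a_n+E_n)$ for them, so that $E_n\sim a_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th1}]
The implication (iii)$\Rightarrow$(i) is obvious.

(ii)$\Rightarrow$(iii). We have $b_n\to\infty$ since $B\ge1$. Take $a_{n,k}:=E_k$ and $t_{n,k}:=(v_k+k/n)/(V_n+1)$. As $q\to0$, by \eqref{ZS} it suffices to consider the polygonal lines with vertices $(t_{n,k},Z_k/b_n)$. On this time scale the blocks \eqref{blocks} have uniformly vanishing lengths, and replacing a time point by the end of its block changes the value of the line by $o(1)$ in $L^2$. A fixed linear combination of values of the line is thus, up to $o(1)$ in $L^2$, a constant multiple of some $S(w)/b_n$. Its variance tends to the Brownian one, by the orthogonality of the increments of $Z$. Now \eqref{cgf} shows that the moment generating function of $S(w)/b_n$ converges to the corresponding normal one. This gives convergence of the finite-dimensional distributions, and also of the moments of $S(w)/b_n$.

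To prove tightness, divide $[0,1]$ into $m$ equal parts, rounding the division points to ends of blocks. By Doob's inequality for fourth moments, the upper limit of the probability that, in at least one part, the line moves more than $\ep$ away from its value at the start of that part is at most $3/(m\ep^4)$. This vanishes as $m\to\infty$.

(i)$\Rightarrow$(ii). We need two lemmata, which show that negligibility of the influence of the past is a consequence of convergence.

\begin{lemo}\label{le3}
For $1\le k\le l$, $h>0$ and all real $z,w$,
\[
\pr(N_k>z-h,\ N_l-N_k>w)\ge\pr(N_k>z)\,\pr(N_l-N_k>w)-1/h .
\]
\end{lemo}

\begin{proof}
Given $X_{k+1},\ldots,X_l$, the event $\{N_l-N_k>w\}$ has the form $\{M_k\in L\}$, where $L$ is a lower half-line (possibly empty or equal to $\R$). Fix $L$ with $p:=\pr(M_k\in L)>0$. Replace each $X_j\notin L$, $j\le k$, by an independent r.v.\ having the conditional law of $X_j$ given $X_j\in L$. The new vector has the conditional law of $(X_1,\ldots,X_k)$ given $M_k\in L$. Each replacement lowers an observation, so it can destroy only that observation's own record. The expected number of replacements is $\sum_j\pr(X_j\notin L)\le\ln(1/p)$. Hence
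\[
\pr(N_k>z-h,\ M_k\in L)\ge p\bigl(\pr(N_k>z)-h^{-1}\ln(1/p)\bigr)\ge p\,\pr(N_k>z)-1/h .
\]
It remains to average over $L$.
\end{proof}

Let $(\zeta_0,\De)$ be a limit in distribution of pairs $(N_k,N_l-N_k)$, centered in any way and divided by constants $b\to\infty$. Taking $h=\sqrt b$ in Lemma~\ref{le3}, we see that the limit is positively quadrant dependent in the sense of \cite{Le66}:
\begin{equation}\label{PQD}
\pr(\zeta_0>z,\ \De>w)\ge\pr(\zeta_0>z)\,\pr(\De>w),\qquad z,w\in\R .
\end{equation}
Below, $M'_k$ denotes a copy of $M_k$ independent of $\bX$.

\begin{lemo}\label{le4}
Suppose that $b_n\to\infty$ and $(N_n-a_n)/b_n\todi\zeta$, where $\zeta$ is unbounded from below. Then, for any $\ep>0$,
\[
\max_{k\le n}\pr\bigl(|R_{k,n}(M_k)-R_{k,n}(M'_k)|>\ep b_n\bigr)\to0 .
\]
\end{lemo}

\begin{proof}
First, $\max_{k\le n}b_k=O(b_n)$. Otherwise $b_k/b_n\to\infty$ along some pairs $k\le n$. Then $(N_k,N_n-N_k)$, centered and divided by $b_k$, would converge to $(\zeta,-\zeta)$, which violates \eqref{PQD}.

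Fix $\eta\in(0,1)$ and any sequence $k=k(n)\in[1,n]$. Let $l$ be the largest index in $[k,n]$ with $\pr(N_l=N_k)\ge\eta$. We claim that
\begin{equation}\label{idle}
N_l-N_k=o_P(b_n).
\end{equation}
Both $(N_k-a_k)/b_n$ and $(N_l-a_l)/b_n$ are tight, so the choice of $l$ forces $(a_l-a_k)/b_n$ to be bounded. Passing to a subsequence, we can assume that
\[
\frac{b_k}{b_n}\to\beta_0,\quad\frac{b_l}{b_n}\to\beta_1,\quad\frac{a_l-a_k}{b_n}\to d,\quad\Bigl(\frac{N_k-a_k}{b_n},\frac{N_l-N_k}{b_n}\Bigr)\todi(\zeta_0,\De).
\]
Then \eqref{PQD} holds, and
\[
\zeta_0\deq\beta_0\zeta,\qquad\zeta_0+\De\deq\beta_1\zeta+d,\qquad\De\ge0,\qquad\pr(\De=0)\ge\eta .
\]
It suffices to show that $\De$ is constant. Since $\De\ge0$, every quantile $Q$ of $\zeta$ satisfies $\beta_1Q+d\ge\beta_0Q$. Letting $Q\to-\infty$, we get $\beta_1\le\beta_0$.

Suppose that $\beta_1<\beta_0$. The same inequality shows that $z^*:=\mathop{\rm ess\,sup}\zeta<\infty$. By \eqref{PQD}, $\beta_0z^*+\mathop{\rm ess\,sup}\De\le\beta_1z^*+d$, and hence
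\[
\zeta_0+\De-(\beta_1z^*+d)\le\zeta_0-\beta_0z^*\quad\mbox{a.s.}
\]
Comparing quantiles gives $\beta_1(Q-z^*)\le\beta_0(Q-z^*)$, which is false for $Q<z^*$.

Thus $\beta_1=\beta_0$ and $d\ge0$. With $G(z):=\pr(\zeta_0>z)$, we have $\pr(\zeta_0\le z<\zeta_0+\De)=G(z-d)-G(z)$. Integrating over $z>y$ yields
\[
\int_0^\infty\pr(\De>w,\ \zeta_0>y-w)\,dw=\int_0^dG(y-w)\,dw .
\]
Letting $y\to-\infty$ shows that $\exn\De=d$. These two identities and \eqref{PQD} imply that, for all $y$,
\[
\int_0^\infty\bigl[\pr(\De>w)-\ind(w<d)\bigr]\bigl[G(y-w)-G(y-d)\bigr]dw\le0 .
\]
The two brackets have the same sign. Integrating over $y\in\R$, we obtain
\[
\int_0^\infty|\pr(\De>w)-\ind(w<d)|\,|w-d|\,dw=0 .
\]
So $\De=d$ a.s., and \eqref{idle} is proved.

Put $l':=(l+1)\wedge n$. By \eqref{idle}, the identically distributed r.v.'s $R_{k,l'}(M_k)$ and $R_{k,l'}(M'_k)$ are $o_P(b_n)$. This is all we need when $l=n$. If $l<n$, both are positive with probability at least $1-2\eta$. On that event $M_{k,l'}>M_k\vee M'_k$, so that
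\[
R_{k,n}(M_k)-R_{k,n}(M'_k)=R_{k,l'}(M_k)-R_{k,l'}(M'_k).
\]
Since $\eta$ and $k(n)$ were arbitrary, Lemma~\ref{le4} is proved.
\end{proof}

Now assume (i). As $N_n$ is integer-valued, $b_n\to\infty$ and Lemma~\ref{le4} applies. Put $\varphi_{k,l}(\theta):=\exn e^{i\theta(N_l-N_k)/b_n}$. The r.v.\ $R_{k,l}(M'_k)$ is independent of $\Fc_k$, is distributed as $N_l-N_k$, and differs from it by at most $|R_{k,n}(M_k)-R_{k,n}(M'_k)|$. Therefore
\begin{equation}\label{fact}
\varphi_{j,l}(\theta)=\varphi_{j,k}(\theta)\varphi_{k,l}(\theta)+o(1)
\end{equation}
uniformly in $0\le j\le k\le l\le n$ and in bounded $\theta$. In particular, $|\varphi_{0,k}\varphi_{k,l}\varphi_{l,n}|(\theta)\to e^{-\theta^2/2}$.

Let $\overline N_{k,l}$ be $N_l-N_k$ minus its smallest median. By the last relation and the symmetrization inequality, the r.v.'s $\overline N_{k,l}/b_n$ are tight, and each of their limit laws is a convolution factor of a normal law. By Cram\'er's theorem (Section~XV.8 in \cite{Fe71}), such a factor is normal, possibly degenerate. So, uniformly in $k\le l\le n$, the law of $\overline N_{k,l}/b_n$ is within L\'evy distance $o(1)$ of $N(0,\psi(k,l))$, where $\psi(k,l):=-2\ln|\varphi_{k,l}(1)|$. By \eqref{fact}, $\psi$ is additive up to $o(1)$. Moreover, $\max_k\psi(k-1,k)\to0$ and $\psi(0,n)\to1$.

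Fix $\ep\in(0,1)$ and an integer $m\ge512\ep^{-5}$. For $0\le i<m$, let $n_i$ be the first $k$ with $\psi(0,k)\ge i/m$, and let $n_m:=n$. Then $\psi(n_{i-1},k)\le1/m+o(1)$ for $k\in[n_{i-1},n_i]$. With $\la:=\lceil\ep b_n\rceil$, the fourth moment bound for the normal law gives, for all such $i,k$ and large $n$,
\[
\pr\bigl(|\overline N_{n_{i-1},k}|>\la\bigr)\le\de:=4m^{-2}\ep^{-4}.
\]
Write $(s,t]=(n_{i-1},n_i]$ and apply Theorem~\ref{th2}(ii) to the independent r.v.'s $M_s,X_{s+1},\ldots,X_t$, omitting the first one if $s=0$. Their partial maxima are the $M_k$, and their record counts differ from $N_k-N_s$ by a constant. We obtain constraints on $M_k$, $s<k\le t$, which fail with probability at most $64\de$. The corresponding r.v.'s $K_k$, which we denote by $K^{(i)}_k$, have means at most $41\la$.

To join these corridors, let $x_i\le y_i$ be the quantiles of $M_t$ of orders $\eta:=\ep/(4m)$ and $1-\eta$. By Lemma~\ref{le4},
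\[
\eta^2\,\pr\bigl(R_{t,n}(x_i)-R_{t,n}(y_i)>\la\bigr)\le\pr\bigl(R_{t,n}(M_t)-R_{t,n}(M'_t)>\la\bigr)\to0 .
\]
By \eqref{lower}, for large $n$ there is an $x'_i<x_i$ such that $D_i:=R_{t,n}(x'_i)-R_{t,n}(y_i)$ satisfies $\pr(D_i>2\la)\le1/4$. We add the constraint $x'_i<M_t\le y_i$.

The corridor on $[1,n]$ generated by all these constraints has $q\le64m\de+2m\eta\le\ep$. For $k\in(n_{i-1},n_i]$ one has $K_k\le K^{(i)}_k+D_i$, so $\pr(K_k\ge166\la)\le1/2$. By Lemma~\ref{le1}(ii), $B\le333\la$. Letting $\ep\to0$ slowly enough as $n\to\infty$, we get corridors with $q\to0$ and $B=o(b_n)$.

If $V_n=O(B^2)$ along a subsequence, then $(N_n-E_n)/b_n\to0$ in probability along it, contrary to (i). So $B/\sqrt{V_n}\to0$. Theorem~\ref{th2}(i) and the convergence of types theorem now give $V_n\sim b_n^2$. Theorem~\ref{th1} is proved.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th3}]
Suppose that $(N_n-a_n)/b_n\todi\zeta$ and $b_n\to\infty$. Since $|N_{n+1}-N_n|\le1$, convergence of types gives $b_{n+1}/b_n\to1$. For $c\in(0,1)$, let $k\le n$ be the first index with $b_k\ge cb_n$. Then $k\to\infty$ and $b_k/b_n\to c$. By Lemma~\ref{le4},
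\[
\frac{N_n-a_n}{b_n}=\frac{N_k-a_k}{b_n}+\frac{R_{k,n}(M'_k)-a_n+a_k}{b_n}+o_P(1).
\]
The two fractions on the right are independent. The first converges in distribution to $c\zeta$, and so the second is tight. Passing to a subsequence, we get $\zeta\deq c\zeta+W_c$.

Conversely, let $\zeta$ be self-decomposable. Following L\'evy, take independent $\eta_1\deq\zeta$ and $\eta_m\deq mW_{1-1/m}$, $m\ge2$. Then $\eta_1+\cdots+\eta_m\deq m\zeta$. Also, $\eta_m=o_P(m)$, as the characteristic function of $W_c$ tends to $1$ near the origin when $c\to1$. Choose positive integers $r_i$ with $\sum_i\pr(|\lfloor\eta_i\rfloor|>r_i)<\infty$, and let $\xi_i-r_i$ be $\lfloor\eta_i\rfloor$ truncated to $[-r_i,r_i]$. Only finitely many truncations occur a.s., and the sum of the first $m$ rounding errors has variance at most $m$. Hence $\xi_1+\cdots+\xi_{m-1}$, suitably centered and divided by $m$, converges in distribution to $\zeta$. Use these $\xi_i$ in Remark~\ref{re1}. The last term in \eqref{embed} differs from the constant $(r_m-r)^+$ by at most $|\eta_m|+1=o_P(m)$. So we can take $b_n:=m$ for $n$ in the $m$th group. Theorem~\ref{th3} is proved.
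\end{proof}

\begin{proof}[Proof of Theorem~\ref{th4}]
With probability one there is a record time $T$ such that $\ell_k<M_k\le u_k$ for all $k\ge T$. Then $M^*_T=M_T$ and, by induction, $(M^*_k,I^*_k)=(M_k,I_k)$ for $k>T$. So $N_n-N^*_n$ is eventually constant, $E_n\to\infty$, and it suffices to consider $S_n=N^*_n-E_n$. Part~(ii) is immediate from \eqref{cgf}.

(i) Let $\ep\in(0,1)$. Use the last assertion of Lemma~\ref{le2} with $\theta$ a small multiple of $\pm\ep/B_n$. Together with \eqref{VE}, it gives
\[
\pr(|S_n|>\ep E_n)\le4e^{-c\ep^2E_n/B_n}=O(\ln^{-2}E_n).
\]
This is summable along the first indices $n$ with $E_n\ge(1+\ep)^j$, $j\ge1$. The Borel--Cantelli lemma and monotonicity of $N^*_n$ and $E_n$ complete the argument.

(iii) Put $\phi(v):=\sqrt{2v\ln\ln v}$, fix $\gamma>1$ and $\ep\in(0,1)$, and let $n_j$ be the first $n$ with $V_n\ge\gamma^j$. As $|\sqrt{V_n}-\sqrt{V_{n-1}}|\le1$, we have $V_{n_j}\sim\gamma^j$. By \eqref{ZS}, $\sqrt{V_k}\le\sqrt{V_n}+B_n$ for $k\le n$. Thus $V_n\ge(1-o(1))\gamma^{j-1}$ for $n\ge n_{j-1}$.

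Take $n=n_j$, $x:=(1+\ep)\phi(V_n)$ and $\theta:=\pm x/V_n=o(1/B_n)$. Doob's inequality for $e^{\theta Z_k}$ and relations \eqref{ZS}, \eqref{cgf} give
\[
\pr\Bigl(\max_{k\le n}|S_k|>x+B_n\Bigr)\le j^{-(1+\ep)^2+o(1)} .
\]
Applying the Borel--Cantelli lemma and letting $\ep\to0$, $\gamma\to1$, we obtain
\begin{equation}\label{LILup}
\limsup_{n\to\infty}|S_n|/\phi(V_n)\le1\quad\mbox{a.s.}
\end{equation}

For the lower bound, write $(s,t]=(n_{j-1},n_j]$. The r.v.'s $W_j:=R^*_{s,t}(u_s)$ are independent, and $W_j-\exn W_j\le S_t-S_s+B_t$. By \eqref{RK} and \eqref{Kmom}, their standard deviations satisfy $\sigma_j\ge\sqrt{V_t}-\sqrt{V_s}-3B_t$. Now $W_j$ is the truncated count of $X_{s+1},\ldots,X_t$ for the corridor with boundaries $\ell_k\vee u_s$ and $u_k$, whose width is at most $B_t$. So, by \eqref{cgf},
\[
\frac1{\ln j}\ln\exn\exp\bigl\{\theta\sqrt{\ln j}\,(W_j-\exn W_j)/\sigma_j\bigr\}\to\frac{\theta^2}2,\qquad\theta\in\R .
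\]
By the G\"artner--Ellis theorem (Theorem~2.3.6 in \cite{DeZe98}), it follows that
\[
\pr\bigl(W_j-\exn W_j>\sigma_j\sqrt{2(1-\ep)\ln j}\,\bigr)=j^{-1+\ep+o(1)} .
\]
These independent events therefore occur infinitely often a.s. In view of \eqref{LILup},
\[
\limsup_{n\to\infty}S_n/\phi(V_n)\ge(1-\gamma^{-1/2})\sqrt{1-\ep}-\gamma^{-1/2}.
\]
Let $\ep\to0$ and $\gamma\to\infty$. For $-S_n$, use $R^*_{s,t}(\ell_s)$ in the same way. Theorem~\ref{th4} is proved.
\end{proof}

Both applications require variance estimates. By \eqref{Z}, $Z_k-Z_{k-1}=\chi_k-\exn(\chi_k\,|\,\Fc_{k-1})$, where
\[
\chi_k:=I^*_k\bigl[1-\kappa_k(M^*_{k-1}\vee\ell_k,\,X^*_k)\bigr],\qquad\kappa_k(x,y):=g_k(x)-g_k(y).
\]
Since $\chi_k=0$ when $I^*_k=0$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{var}
\sum_{k\le n}\exn\bigl[\pr(I^*_k=0\,|\,\Fc_{k-1})\,\chi_k^2\bigr]\le V_n\le\sum_{k\le n}\exn\chi_k^2 .
\end{equation}
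The argument for \eqref{RK} also shows that, for states $x\le y$ at time $k$,
\begin{equation}\label{kappa}
0\le\kappa_k(x,y)-\sum_{j=k+1}^n\pr(x\vee\ell_j\vee M_{k,j-1}<X_j<y)\le1 .
\end{equation}

\begin{proof}[Proof of Corollary~\ref{co2}]
There is a $D$ such that $s_k\le Ds_{k-1}$ for $k\ge2$. Put $\tau_k:=\ln s_k$. Replacing $F$ by $F^{1/\beta}$ and $\al_k$ by $\beta\al_k$, we can assume that $\tau_1$ exceeds any given constant depending on $A$ and $D$. For $v\in\R$, choose $x(v)$ with $F(x(v))=\exp(-e^{-v})$, so that
\begin{equation}\label{sand}
A^{-1}\al_ke^{-v}\le-\ln F_k(x(v))\le A\al_ke^{-v}.
\end{equation}
Set $\ell_k:=x(\tau_k-2\ln\tau_k)$ and $u_k:=x(\tau_k+2\ln\tau_k)$.

We have $\sum_k\pr(X_k>u_k)\le A\sum_k\al_k/(s_k\ln^2s_k)<\infty$. The probability that $M_k\le\ell_k$ for some $k$ with $\tau_k\in[m,m+1)$ is at most $e^{-m^2/(eA)}$, because the first $k$ with $\tau_k\ge m$ then has $M_k\le x(m+1-2\ln m)$. This is summable in $m$. Moreover, each fixed $X_j$ is eventually below $\ell_n$. Hence $\ell_n<M_n\le u_n$ ev.\ and $N_n\to\infty$ a.s.

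By \eqref{sand}, $\pr(X_j>x(v))\le eA^2\,\pr(X_j>x(v+1))$. So the expected number of records of $X_{k+1},X_{k+2},\ldots$ with values in $(x(v),x(v+1)]$ is at most
\[
\sum_{j>k}\pr\bigl(M_{k,j-1}\le x(v+1)\bigr)\,\pr(X_j>x(v))\le eA^2 .
\]
It follows that $B_n=O(\ln\tau_n)$.

To bound $V_n$ from below, put $h:=\ln(2A^2)$. For $\tau_k\le v\le\tau_n-1$, let $r$ be the first index with $s_r\ge2e^v$. Then $k<r\le n$, $s_r-s_k\ge e^v$, $s_r\le2De^v$ and $\ell_r\le x(v)$. By \eqref{sand},
\[
\sum_{k<j\le r}\pr\bigl(M_{k,j-1}\le x(v)<X_j\le x(v+h)\bigr)\ge e^{-2AD}\sum_{k<j\le r}e^{-2D}\,\frac{\al_je^{-v}}{2A}\ge p,
\]
where $p>0$ depends only on $A$ and $D$. Let $H:=\lceil2/p\rceil h$ and $\tau_k\le\tau_n-H-1$. Summing over $v=\tau_k,\tau_k+h,\ldots,\tau_k+H-h$ and using \eqref{kappa}, we get $\kappa_k(x,y)\ge2$ for all states $x\le x(\tau_k)$ and $y>x(\tau_k+H)$. Note that $u_k>x(\tau_k+H)$ since $\tau_1$ is large.

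The proof of Theorem~\ref{th4} shows that $\pr(M^*_{k-1}=M_{k-1})\to1$. So, by \eqref{sand}, for a large constant $H'$ and all large $k$, the event $\{x(\tau_k-H')<M^*_{k-1}\le x(\tau_k)\}$ has probability at least $e^{-A}/2$. On that event, $\pr(I^*_k=0\,|\,\Fc_{k-1})\ge\exp(-Ae^{H'})$, and $|\chi_k|\ge1$ whenever $X_k>x(\tau_k+H)$. The last inequality has probability at least a constant times $\al_k/s_k\ge(\tau_k-\tau_{k-1})/D$. By \eqref{var}, $\liminf V_n/\tau_n>0$. Thus $B_n=O(\ln V_n)$ and, by \eqref{VE}, $B_n=O(\ln E_n)$, so all parts of Theorem~\ref{th4} apply. Corollary~\ref{co2} is proved.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co3}]
We can take $c=1$. Let $G$ be the d.f.\ of $Y:=Y_1$ and $h(x):=\exn(Y^+\wedge x)^2$. The r.v.\ $Y^+$ is attracted to the normal law iff there are $U=U_n\to\infty$ with
\begin{equation}\label{DA}
n\pr(Y>U)\to0,\qquad U^2=o(nh(U)).
\end{equation}
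Indeed, \eqref{DA} is sufficient by Lindeberg's theorem applied to $Y^+_k\wedge U$. Conversely, attraction implies that $h$ varies slowly and $x^2\pr(Y>x)=o(h(x))$ (Section~XVII.5 in \cite{Fe71}). One can then take $U=\ep_n\beta_n$, where $\beta_n^2=nh(\beta_n)$ and $\ep_n\to0$ slowly enough.

Condition \eqref{DA} and the records are unaffected by a shift of $Y$, so we can assume that $0<G(0)<1$. Since $\exn Y^+<\infty$, we have $\pr(M_j\le j)\ge\pi:=\prod_{i\ge0}G(i)>0$. Fix $z$ such that $p:=\pi\,\pr(1<Y\le z)>0$. The events
\[
A_j:=\{M_{j-1}\le j,\ j+1<X_j\le j+z\}
\]
have probabilities at least $p$.

Let $U\to\infty$, $U=o(n)$, and put $L:=\lceil\ln^2n\rceil$. Consider the corridor with $u_k:=k+U$, with $\ell_k:=-\infty$ for $k\le L$ and $\ell_k:=k-L$ for $k>L$. We claim that
\begin{equation}\label{lin}
q\le n\pr(Y>U)+nG(0)^L,\qquad B\le1+U+L,\qquad V_n\asymp nh(U).
\end{equation}
The first relation is a union bound. The second holds because only indices $j<k+U+L$ contribute to $K_k$. Next, by \eqref{kappa},
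\[
\kappa_k(x,k+y)\le1+\sum_{j>k}\pr(M_{k,j}\le k+y)\le y^++O(1).
\]
So $|\chi_k|\le Y_k^+\wedge U+O(1)$, and \eqref{var} gives the upper bound for $V_n$. For the lower one, let $2\le k\le n/2$. On $A_{k-1}$ we have $k<M^*_{k-1}<k+z$, so $\pr(I^*_k=0\,|\,\Fc_{k-1})\ge G(0)$. Using the events $A_j$ with $k+z\le j<k+y-z$ in \eqref{kappa}, we also get $\kappa_k(M^*_{k-1},k+y)\ge p(y-2z-1)$ there, for $z\le y\le U$. Hence $|\chi_k|\ge p(Y_k\wedge U)/2$ on $A_{k-1}$ once $Y_k$ exceeds a large constant. As $Y$ is unbounded from above, \eqref{var} completes the proof of \eqref{lin}.

If \eqref{DA} holds then $U=o(n)$, because $h(U)\le U\,\exn Y^+$. By \eqref{lin}, $q+B/\sqrt{V_n}\to0$, so $N_n$ is asymptotically normal.

Conversely, suppose that $N_n$ is asymptotically normal with scaling constants $b_n$, and take corridors as in Theorem~\ref{th1}(ii). For large $n$ we have $q<\pi$, and so $\ell_j<j$ for all $j$. The events $A_j$ then show that
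\[
B\ge p\,\#\{j\in(k,n]:j+z\le u_k\},\qquad k\le n .
\]
Since $N_n\le n$, we have $b_n=O(n)$ and $B=o(n)$. It follows that $u_k\le k+U$ for all $k\le n/2$, where now $U:=B/p+z+L$. Thus $G(U)^{\lfloor n/2\rfloor}\ge1-q\to1$, which is the first relation in \eqref{DA}. Applying \eqref{lin} to the explicit corridor with this $U$ and using Chebyshev's inequality, we get $b_n^2=O(nh(U))$. As $U=o(b_n)+O(\ln^2n)$, the second relation in \eqref{DA} follows. Corollary~\ref{co3} is proved.
\end{proof}

\end{document}
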